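\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rate of convergence of
over-parametrized convolutional image classifiers learned by
stochastic gradient descent\par}
\vspace{0.5cm}
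Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Kohler, Krzy\.zak and S\"anger (2024) showed that a linear combination of
deep convolutional networks, trained by projected stochastic gradient descent,
classifies images at a rate which does not depend on their dimension, provided
the a posteriori probability follows a hierarchical max-pooling model.
A short, self-contained proof of this theorem is given, for the same estimate
and under the same assumptions. A deterministic argument shows that the
algorithm nearly minimizes the empirical risk over the outer weights.
The approximating network stores its Taylor coefficients in orbits of the tent
map, which makes the required bound on its weights evident.
The powers of the logarithm in the rates are halved.

\section{Introduction}

\subsection{Scope of the paper}

A theory of image classification by convolutional neural networks has to treat
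approximation, generalization and optimization together. Kohler, Krzy\.zak and
S\"anger (2024), abbreviated KKS in the sequel, achieved this for
over-parametrized networks with max-pooling which are trained by stochastic
gradient descent. Their proof consists of a ten-step analysis of the algorithm,
eleven lemmas, and a supplement with thirteen more, and it imports several
substantial results from earlier papers.

The purpose of this paper is to prove their main theorem in a few pages.
No result about neural networks or gradient descent is quoted. Beyond calculus
and elementary probability we use four textbook facts, each stated where it is
needed: the Rademacher bound for Lipschitz losses, Pinsker's inequality, the
maximal inequality for finitely many Rademacher sums, and the bound on the
number of sign patterns of polynomials.

\subsection{Pattern recognition}

An image is an element $x=(x_u)_{u\in D}$ of $\X=[0,1]^D$, where
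$D=\{1,\dots,d_1\}\times\{1,\dots,d_2\}$. The pairs
$(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and have a common
distribution on $\X\times\{-1,1\}$. We write $\eta(x)=\PROB\{Y=1|X=x\}$ for
the a posteriori probability and $f^*=\sign(2\eta-1)$ for the Bayes classifier.
A classifier $\hat C_n:\X\to\{-1,1\}$ built from $(X_1,Y_1),\dots,(X_n,Y_n)$
is judged by its excess risk
\begin{equation}\label{excess}
\PROB\{Y\neq\hat C_n(X)\}-\PROB\{Y\neq f^*(X)\}.
\end{equation}

\subsection{Main results}

Suppose that $\eta$ satisfies a $(p,C)$--smooth hierarchical max-pooling model
with $p\geq1$, and put
\[
\gamma=\min\left\{\frac{p}{2p+4},\frac14\right\}.
\]
We show that for the classifier of KKS the excess risk (\ref{excess}) is
$O((\log n)\cdot n^{-\gamma/2})$, and that it is
$O((\log n)^2\cdot n^{-\gamma})$ under their margin condition. Theorem 2 in KKS
has the factors $(\log n)^2$ and $(\log n)^4$ in these places.

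Two changes account for most of the simplification. Firstly, KKS compare the
stochastic gradients with the gradients of the true risk. This requires a bound
on the derivatives with respect to the inner weights and a special contraction
argument for products. We compare values of the loss, and we do so on the
sample. The algorithm turns out to be an approximate empirical risk minimizer,
and both requirements disappear.

Secondly, KKS follow the size of the weights through the network of Kohler and
Langer (2021), which recovers Taylor coefficients recursively from neighbouring
cubes and from encoded corrections. But the theorem leaves room for a
logarithmic loss, so each coefficient may be stored on its own. We retrieve it
by the one-line formula (\ref{lookup}). No cube has to be located, no digit
has to be extracted, and no boundary test is needed.

\subsection{Discussion of related results}

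The closest work is KKS, which contains the only earlier proof known to us.
We keep its overall plan: many of the randomly initialized networks lie near one
good network, the motion of the inner weights is controlled by a Lipschitz bound
and the Cauchy--Schwarz inequality, and convex combinations do not increase the
Rademacher complexity. Much of this plan goes back to Kohler and Krzy\.zak
(2023), who treat full gradient descent. The hierarchical max-pooling model and
its level-by-level realization in a convolutional network are due to Kohler,
Krzy\.zak and Walter (2022). Kohler and Langer (2025) analyze the minimizer of
the empirical logistic risk in this model, with a final network which
approximates the logit function. Kohler and S\"anger (2026) study stochastic
gradient descent in a different image model.

Our Lemma \ref{le1} combines the regret bound of Zinkevich (2003) with the fact
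that the iterates move little during one pass through the data, which is
familiar from incremental gradient methods (cf., e.g., Nedi\'c and Bertsekas
(2001)). The comparison of logistic and misclassification risk is due to Zhang
(2004); for $\chi^2$-type bounds on the cross entropy of networks see Bos and
Schmidt-Hieber (2022). The counting argument in Lemma \ref{le7} is that of
Bartlett, Maiorov and Meir (1998).

The last paper also contains the bit extraction technique behind the fast
approximation rates of very deep networks in Yarotsky (2018), Yarotsky and
Zhevnerchuk (2020), Kohler and Langer (2021) and Lu et al.\ (2021). Nagler
(2026) obtains the optimal rate with bounded weights by a more elaborate
encoding. So the rate in our Lemma \ref{le5} is not new, and its point is the
short proof. In it we borrow the squaring network from Yarotsky (2017), the
splitting of a grid modulo three from Yarotsky (2018), and the separate storage
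of Taylor coefficients from Lu et al.\ (2021). That one orbit of a chaotic map
can store any finite list of numbers is classical; Piantadosi (2018) and Bou\'e
(2019) use it to fit data.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean,
the sum and the maximum norm, and $\Proj_A$ for the Euclidean projection onto a
closed convex set $A$. We put $\sigma(z)=\max\{z,0\}$ and
$T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. Since classifiers take values in
$\{-1,1\}$, we let $\sign(z)=1$ for $z\geq0$ and $\sign(z)=-1$ otherwise.
The logistic loss $\varphi(z)=\log(1+e^{-z})$ is convex and $1$--Lipschitz.
The logistic risk and its empirical version are
\[
R(f)=\int\varphi(yf(x))\,\PROB_{(X,Y)}(d(x,y)),\qquad
R_n(f)=\frac1n\sum_{i=1}^n\varphi(Y_if(X_i)),
\]
and $R^*$ is the minimum of $R$ over all measurable $f:\X\to[-\infty,\infty]$.
By $\epsilon_1,\dots,\epsilon_n$ we denote independent uniform signs,
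independent of everything else. Constants, including those in $O(\cdot)$, may
depend on the model and on the constants in the definition of the estimate, but
not on $n$ or on the grid size $m$ used below.

\subsection{Outline}

Section \ref{se2} bounds the logistic risk of the algorithm for a general class
of networks. Section \ref{se3} describes the convolutional classifier and states
the main theorem. Both results are proven in Section \ref{se4}.

\section{A general result}\label{se2}

Consider networks $f_\theta:\X\to\R$ whose weights $\theta$ range over a closed
convex subset $\Theta$ of a Euclidean space. For $K_n\in\N$, $\beta_n>0$ and
$\alpha_n\in(0,1]$ put
\[
f_{(\bw,\vartheta)}=\sum_{k=1}^{K_n}w_k\cdot T_{\beta_n}f_{\vartheta_k},
\]
with inner weights $\vartheta\in\Theta^{K_n}$ and outer weights $\bw$ in
\[
A=\left\{\bw\in[0,\infty)^{K_n}:\ \|\bw\|_1\leq1,\ \|\bw\|^2\leq\alpha_n\right\}.
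\]
The algorithm of KKS starts from $\bw^{(0)}=0$ and from
$\vartheta_1^{(0)},\dots,\vartheta_{K_n}^{(0)}$ drawn uniformly from a closed
convex set $\Theta^0\subseteq\Theta$, independently of each other, of the data
and of $(X,Y)$. The number $t_n$ of steps is a multiple of $n$. The times
$0,\dots,t_n-1$ are divided into consecutive \emph{epochs} of length $n$, and in
each epoch the index $j_t$ runs through $1,\dots,n$ in an arbitrary order. With
stepsize $\lambda_n=1/t_n$ the updates are
\begin{align*}
\bw^{(t+1)}&=\Proj_A\left(\bw^{(t)}-\lambda_n\nabla_\bw\,
\varphi\big(Y_{j_t}f_{(\bw^{(t)},\vartheta^{(t)})}(X_{j_t})\big)\right),\\
\vartheta^{(t+1)}&=\Proj_B\left(\vartheta^{(t)}-\lambda_n\nabla_\vartheta\,
\varphi\big(Y_{j_t}f_{(\bw^{(t)},\vartheta^{(t)})}(X_{j_t})\big)\right).
\end{align*}
Here $B$ is the intersection of the ball
$\{\vartheta:\|\vartheta-\vartheta^{(0)}\|\leq1\}$ with $\Theta^{K_n}$ or with
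$(\Theta^0)^{K_n}$; both versions occur in KKS. Of the second update we use only
that $\vartheta^{(t)}\in B$, so the convention for derivatives at kinks plays
no role. The estimate is
\[
f_n=f_{(\hat\bw,\vartheta^{(t_n)})},\qquad\text{where}\quad
\hat\bw=\frac1{t_n}\sum_{t=0}^{t_n-1}\bw^{(t)}.
\]

\begin{theorem}\label{th1}
Let $\bar\Theta$ consist of the points of $\Theta$ within Euclidean distance $1$
of $\Theta^0$, and suppose that
\begin{equation}\label{lip}
|f_\theta(x)-f_{\bar\theta}(x)|\leq C_n\cdot\|\theta-\bar\theta\|_\infty
\qquad(\theta,\bar\theta\in\bar\Theta,\ x\in\supp(X)).
\end{equation}
Let $\Theta^*\subseteq\Theta^0$ be nonempty and measurable, let $Z_n$ be the
number of indices $k$ with $\vartheta_k^{(0)}\in\Theta^*$, and put
\[
\Rad_n=\sup_{x_1,\dots,x_n\in\X}\EXP\max\Big\{0,\ \sup_{\theta\in\bar\Theta}
\frac1n\sum_{i=1}^n\epsilon_i\,T_{\beta_n}f_\theta(x_i)\Big\}.
\]
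Then
\begin{align*}
\EXP R(f_n)\leq{}&\sup_{\theta\in\Theta^*}R(T_{\beta_n}f_\theta)+2\,\Rad_n
+\PROB\{Z_n<1/\alpha_n\}\\
&+3C_n\sqrt{\alpha_n}+\frac{\alpha_n}2+\frac{2nK_n\beta_n^2}{t_n}.
\end{align*}
\end{theorem}

\head{Remark 1.}
This contains Theorem 1 in KKS. There $\beta_n$ is a multiple of $\log n$,
$\alpha_n=1/N_n$, $K_n=N_nI_n$ and $N_n(1-\kappa_n)^{I_n}\leq1/n$, where
$\kappa_n=\PROB\{\vartheta_1^{(0)}\in\Theta^*\}$. Split the indices into $N_n$
groups of size $I_n$. If $Z_n<N_n$, then some group misses $\Theta^*$, which has
probability at most $1/n$. After subtracting $R^*$, each term above is thus at
most a constant times a term of their bound. Their terms involving gradient
bounds are not needed.

\section{Image classification using deep convolutional neural networks}
\label{se3}

\subsection{Convolutional neural network classifiers}

The networks have $L_n^{(1)}$ convolutional layers. Layer $r$ has $k_r$ channels
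and a window of size $M_r$. Starting from $k_0=1$ and $o_u^{(0)}=x_u$, it
computes at every position $u\in D$ the vector
\[
o_u^{(r)}=\sigma\Bigg(\sum_{v\in\{0,\dots,M_r-1\}^2:\ u+v\in D}
\Omega_v^{(r)}o_{u+v}^{(r-1)}+\omega^{(r)}\Bigg),
\]
where $\Omega_v^{(r)}\in\R^{k_r\times k_{r-1}}$, $\omega^{(r)}\in\R^{k_r}$ and
$\sigma$ acts componentwise. The last layer $L=L_n^{(1)}$ is followed by
max-pooling and by one hidden layer with $L_n^{(2)}$ neurons:
\begin{align}
z&=\max\left\{\langle\omega_{out},o_u^{(L)}\rangle:\
u+\{0,\dots,M_L-1\}^2\subseteq D\right\},\label{pool}\\
f_\theta(x)&=a_0+\sum_{i=1}^{L_n^{(2)}}a_i\,\sigma(a_i'z+a_i'').\label{shallow}
\end{align}
The vector $\theta$ collects all weights, and $W_n$ denotes their number.

\subsection{Definition of the estimate}

Let $f_n$ be the estimate of Section \ref{se2} for these networks, with
$\Theta=\R^{W_n}$ and $\Theta^0=[-B_n,B_n]^{W_n}$. The classifier is
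$\hat C_n=\sign(f_n)$.

\subsection{Main result}

We recall the two assumptions on $\eta$.

\begin{definition}
Let $p>0$ and $q=\lceil p\rceil-1$. We call $g:\R^4\to\R$ $(p,C)$--smooth if it
is $q$ times differentiable and
$|\partial^\bj g(x)-\partial^\bj g(z)|\leq C\|x-z\|^{p-q}$ for all $x,z\in\R^4$
and all $\bj\in\N_0^4$ with $\|\bj\|_1=q$.
\end{definition}

The next definition is Definition 2 in KKS, with each subimage indexed by its
corner. Put $D_k=\{u:\ u+\{0,\dots,2^k-1\}^2\subseteq D\}$ and $e_1=(0,0)$,
$e_2=(0,1)$, $e_3=(1,0)$, $e_4=(1,1)$. Note that $u\in D_k$ implies
$u+2^{k-1}e_i\in D_{k-1}$.

\begin{definition}
Let $l\in\N$ with $2^l\leq\min\{d_1,d_2\}$. The function $\eta$ satisfies a
$(p,C)$--smooth hierarchical max-pooling model of level $l$ if there are
$(p,C)$--smooth functions $g_{k,s}:\R^4\to[0,1]$ such that
$\eta=\max_{u\in D_l}\eta_{l,1,u}$, where $\eta_{0,s,u}(x)=x_u$ and
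\begin{equation}\label{model}
\eta_{k,s,u}=g_{k,s}\Big(\big(\eta_{k-1,\,4(s-1)+i,\,u+2^{k-1}e_i}\big)_{i=1,\dots,4}\Big)
\end{equation}
for $k=1,\dots,l$, $s=1,\dots,4^{l-k}$ and $u\in D_k$.
\end{definition}

\begin{theorem}\label{th2}
Let $p\geq1$ and $C>0$, and let $\eta$ satisfy a $(p,C)$--smooth hierarchical
max-pooling model of level $l$. Fix $c_1\geq1/4$, $c_2,c_3>0$ and an integer
$c_4$ which is large enough in terms of $p$ and $l$. Put
\[
\beta_n=c_1\log n,\quad L_n=\lceil c_2n^{1/(p+2)}\rceil,\quad
L_n^{(1)}=\frac{4^l-1}3L_n+l,\quad L_n^{(2)}=\lceil c_3n^{1/4}\rceil.
\]
Let the convolutional layers have $c_4$ channels each and form $l$ consecutive
blocks, of which the $k$-th consists of $4^{l-k}L_n+1$ layers with window size
$2^k$. Let
\[
B_n=e^{\sqrt n},\qquad \frac{K_n}{e^{2n^{3/2}}}\to\infty,\qquad
\alpha_n=\frac1{n^2e^{2n}},\qquad t_n=n^2K_n.
\]
Then there are constants $c_5,c_6$ such that the following holds for all large
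$n$.

\noindent\textbf{a)} We have
\[
\PROB\{Y\neq\hat C_n(X)\}-\PROB\{Y\neq f^*(X)\}
\leq c_5\cdot(\log n)\cdot n^{-\min\{\frac p{4p+8},\frac18\}}.
\]
\textbf{b)} Under the margin condition
\begin{equation}\label{margin}
\PROB\left\{\max\left\{\frac{\eta(X)}{1-\eta(X)},\frac{1-\eta(X)}{\eta(X)}\right\}
>n^{1/4}\right\}\geq1-n^{-1/4}
\end{equation}
we have
\[
\PROB\{Y\neq\hat C_n(X)\}-\PROB\{Y\neq f^*(X)\}
\leq c_6\cdot(\log n)^2\cdot n^{-\min\{\frac p{2p+4},\frac14\}}.
\]
\end{theorem}

\head{Remark 2.}
The parameters are those of Theorem 2 in KKS; our $k$-th block is the set of
layers on which their function $\pi$ equals $k$. Their theorem therefore
follows. Because of the spare logarithms, its two bounds even hold with leading
constant $1$ for large $n$.

\section{Proofs}\label{se4}

\subsection{Proof of Theorem \ref{th1}}

Let $h_\bw=f_{(\bw,\vartheta^{(0)})}$ be the network with the inner weights
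frozen at their initial values, and put $\rho=C_n\sqrt{\alpha_n}$. By
(\ref{lip}), the Cauchy--Schwarz inequality and $\vartheta^{(t)}\in B$,
\begin{equation}\label{freeze}
|f_{(\bw,\vartheta^{(t)})}(x)-h_\bw(x)|
\leq C_n\sum_{k=1}^{K_n}w_k\|\vartheta_k^{(t)}-\vartheta_k^{(0)}\|\leq\rho
\end{equation}
for all $t$, all $\bw\in A$ and all $x\in\supp(X)$. The whole analysis of the
algorithm is the following deterministic lemma.

\begin{lemma}\label{le1}
If $X_1,\dots,X_n\in\supp(X)$, then every $\bw^*\in A$ satisfies
\[
R_n(h_{\hat\bw})\leq R_n(h_{\bw^*})+2\rho+\frac{\alpha_n}2
+\frac{2nK_n\beta_n^2}{t_n}.
\]
\end{lemma}

\head{Proof.}
The function $F_t(\bw)=\varphi(Y_{j_t}f_{(\bw,\vartheta^{(t)})}(X_{j_t}))$ is
convex, and its gradient has norm at most $G=\beta_n\sqrt{K_n}$. Projecting onto
$A$ does not increase the distance to a point of $A$. Hence
\begin{align*}
\|\bw^{(t+1)}-\bw^*\|^2
&\leq\|\bw^{(t)}-\bw^*-\lambda_n\nabla F_t(\bw^{(t)})\|^2\\
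&\leq\|\bw^{(t)}-\bw^*\|^2-\frac2{t_n}\big(F_t(\bw^{(t)})-F_t(\bw^*)\big)
+\frac{G^2}{t_n^2}.
\end{align*}
We sum over $t$ and use $\|\bw^{(0)}-\bw^*\|^2\leq\alpha_n$. All data points
are visited equally often, so by (\ref{freeze}) the mean of the $F_t(\bw^*)$ is
at most $R_n(h_{\bw^*})+\rho$. This gives
\begin{equation}\label{regret}
\frac1{t_n}\sum_{t=0}^{t_n-1}F_t(\bw^{(t)})
\leq R_n(h_{\bw^*})+\rho+\frac{\alpha_n}2+\frac{G^2}{2t_n}.
\end{equation}
Let $\bar\bw_s$ be the mean of the iterates in epoch $s$. One step moves the
outer weights by at most $G/t_n$, so $\|\bw^{(t)}-\bar\bw_s\|\leq nG/t_n$ for
all $t$ in this epoch. For these $t$, (\ref{freeze}) yields
\[
\varphi(Y_{j_t}h_{\bar\bw_s}(X_{j_t}))\leq F_t(\bar\bw_s)+\rho
\leq F_t(\bw^{(t)})+\rho+\frac{nG^2}{t_n}.
\]
The mean of the left-hand side over the epoch is $R_n(h_{\bar\bw_s})$. Since
$\hat\bw$ is the mean of the $\bar\bw_s$, convexity gives
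\[
R_n(h_{\hat\bw})\leq\frac n{t_n}\sum_{s=1}^{t_n/n}R_n(h_{\bar\bw_s})
\leq\frac1{t_n}\sum_{t=0}^{t_n-1}F_t(\bw^{(t)})+\rho+\frac{nG^2}{t_n}.
\]
Now insert (\ref{regret}).\eop

\head{Proof of Theorem \ref{th1}.}
We condition on $\vartheta^{(0)}$, so that the functions $h_\bw$ are fixed.
If $Z_n\geq1/\alpha_n$, let $\bw^*$ put the weight $1/Z_n$ on each $k$ with
$\vartheta_k^{(0)}\in\Theta^*$ and zero elsewhere. Otherwise let $\bw^*=0$.
In both cases $\bw^*$ belongs to $A$ and does not depend on the data. Convexity
and $\varphi(0)\leq1$ imply
\begin{equation}\label{comp}
\EXP R_n(h_{\bw^*})=R(h_{\bw^*})
\leq\sup_{\theta\in\Theta^*}R(T_{\beta_n}f_\theta)+1_{\{Z_n<1/\alpha_n\}}.
\end{equation}
For a $1$--Lipschitz loss and a uniformly bounded class $\mathcal H$, the
symmetrization and contraction inequalities (Lemmas 26.2 and 26.9 in
Shalev-Shwartz and Ben-David (2014)) state that
\[
\EXP\sup_{h\in\mathcal H}\big(R(h)-R_n(h)\big)
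\leq2\,\EXP\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\epsilon_ih(X_i).
\]
For $\mathcal H=\{h_\bw:\bw\in A\}$ the right-hand side is at most $2\,\Rad_n$,
because each $h_\bw$ is a convex combination of $0$ and functions
$T_{\beta_n}f_\theta$ with $\theta\in\bar\Theta$. Finally, by (\ref{freeze}),
\[
R(f_n)\leq\rho+R(h_{\hat\bw})
\leq\rho+R_n(h_{\hat\bw})+\sup_{h\in\mathcal H}\big(R(h)-R_n(h)\big).
\]
Apply Lemma \ref{le1}, take expectations using (\ref{comp}), and integrate over
$\vartheta^{(0)}$.\eop

\subsection{Proof of Theorem \ref{th2}}

From now on the assumptions of Theorem \ref{th2} are in force. We regard a
network as a sequence of $S_n=L_n^{(1)}+3$ \emph{stages}: the convolutional
layers, the pooling (\ref{pool}), and the hidden layer and the output in
(\ref{shallow}). Each stage forms sums of at most $W_n$ terms and applies to
them $\sigma$, a maximum or the identity. Each term is a weight, or a weight
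times an output of the previous stage. Since $\max\{1/(p+2),1/4\}=1/2-\gamma$
and $p\geq1$,
\begin{equation}\label{size}
S_n+W_n=O(n^{1/2-\gamma})=O(n^{1/3}).
\end{equation}

\subsubsection{Using the logistic risk for classification}

Put $\Psi(z)=1/(1+e^{-z})$ and $\Ent(a)=-a\log a-(1-a)\log(1-a)$.

\begin{lemma}\label{le2}
We have $R^*=\EXP\Ent(\eta(X))$. For measurable $f:\X\to\R$ and
$\xi=\Psi(f(X))$:
\begin{enumerate}
\item[\textbf{a)}]
$R(f)-R^*\leq\EXP\left\{(\eta(X)-\xi)^2/(\xi(1-\xi))\right\}$,
\item[\textbf{b)}]
$\PROB\{Y\neq\sign f(X)\}-\PROB\{Y\neq f^*(X)\}\leq\sqrt{2(R(f)-R^*)}$,
\item[\textbf{c)}]
$\PROB\{Y\neq\sign f(X)\}\leq R(f)/\log2$.
\end{enumerate}
\end{lemma}

\head{Proof.}
Let $\KL(a,\xi)=a\log\frac a\xi+(1-a)\log\frac{1-a}{1-\xi}$. From
$\varphi(z)=-\log\Psi(z)$ and $\Psi(-z)=1-\Psi(z)$ we get
$R(f)=\EXP\Ent(\eta(X))+\EXP\KL(\eta(X),\xi)$. Moreover
\[
2(a-\xi)^2\leq\KL(a,\xi)\leq\frac{(a-\xi)^2}{\xi(1-\xi)},
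\]
by Pinsker's inequality on the left and by $\log z\leq z-1$ on the right. This
proves the formula for $R^*$ and a). If $\sign f(X)\neq f^*(X)$, then $1/2$ lies
between $\eta(X)$ and $\xi$. So the left-hand side of b) equals
\[
\EXP\left\{|2\eta(X)-1|\cdot1_{\{\sign f(X)\neq f^*(X)\}}\right\}
\leq2\,\EXP|\eta(X)-\xi|\leq\sqrt{2\,\EXP\KL(\eta(X),\xi)}.
\]
Part c) holds because $\varphi(z)\geq\log2$ for $z\leq0$.\eop

\subsubsection{Lipschitz property of the networks}

\begin{lemma}\label{le3}
For large $n$, (\ref{lip}) holds with $C_n=e^n$.
\end{lemma}

\head{Proof.}
Let $\theta,\bar\theta\in\bar\Theta$ and put
$\delta=\|\theta-\bar\theta\|_\infty$ and $U=W_n(B_n+1)$. By induction the
outputs of stage $r$ of both networks are at most $U^r$ in absolute value. The
largest difference $\delta_r$ between corresponding outputs satisfies
$\delta_0=0$ and $\delta_r\leq U\delta_{r-1}+W_nU^{r-1}\delta$, whence
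$\delta_r\leq rU^r\delta$. By (\ref{size}),
$\log(S_nU^{S_n})=O(n^{1/3}\cdot n^{1/2})=o(n)$.\eop

\subsubsection{Approximation error}

The tent map $\tau(z)=1-|2z-1|$ on $[0,1]$ will serve both for storing numbers
and for multiplying them. We write $\tau^i$ for its $i$-th iterate.

\begin{lemma}\label{le4}
Let $b,N\in\N$.
\begin{enumerate}
\item[\textbf{a)}] For any $y_0,\dots,y_{N-1}\in[0,1]$ there is $a\in[0,1]$ with
$|\tau^{bi}(a)-y_i|\leq2^{-b}$ for all $i$.
\item[\textbf{b)}] On $[0,1]$, the function $z-\sum_{i=1}^b4^{-i}\tau^i(z)$
differs from $z^2$ by at most $4^{-b-1}$.
\end{enumerate}
\end{lemma}

\head{Proof.}
a) The map $\tau^b$ sends every closed dyadic interval of length $2^{-b}$ onto
$[0,1]$. Put $z_{N-1}=y_{N-1}$. Going backwards, choose $z_i$ in such an
interval containing $y_i$ so that $\tau^b(z_i)=z_{i+1}$. Take $a=z_0$.

b) The function $h(z)=z(1-z)$ satisfies $h=(\tau+h\circ\tau)/4$. Iterate this
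identity $b$ times and use $0\leq h\leq1/4$.\eop

It is convenient to describe narrow networks as programs. A \emph{program} has
$r$ real variables, of which four initially hold the input and the others are
zero. It is a fixed list of assignments. Each of them overwrites one variable,
either by an affine function of the variables or by $\sigma$ of one variable.
The output is the final value of a designated variable. If every variable $z$ is
stored as the pair $(\sigma(z),\sigma(-z))$, then an assignment is one ReLU
layer of width $2r$. Up to sign, the weights of this layer are $0$, $1$ and the
coefficients of the assignment. Absolute values, maxima and minima of two
numbers, and $\tau$ take $O(1)$ assignments, since $|z|=\sigma(z)+\sigma(-z)$
and $\max\{y,z\}=y+\sigma(z-y)$.

\begin{lemma}\label{le5}
Let $g:\R^4\to[0,1]$ be $(p,C)$--smooth. For every integer $m\geq2$ there is a
program with $r=r(p)$ variables, $O(m^2\log m)$ assignments and coefficients of
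size $O(m)$ which computes a function $\bar g:[0,1]^4\to[0,1]$ with
\[
\sup_{x\in[0,1]^4}|\bar g(x)-g(x)|=O(m^{-p}).
\]
\end{lemma}

\head{Proof.}
Put $b=\lceil p\log_2m\rceil$. Split the grid $\Gamma=\{0,\dots,m\}^4$ into its
residue classes $\Gamma_\nu$ modulo $3$, where $\nu\in\{0,1,2\}^4$.

In the \emph{first step of the proof} we fix $\nu$ and numbers $y_k\in[0,1]$
$(k\in\Gamma_\nu)$, and we construct $\Lambda:[0,1]^4\to[0,1]$ such that
\begin{equation}\label{table}
|\Lambda(x)-y_k|\leq2^{-b}\qquad\text{whenever }k\in\Gamma_\nu\text{ and }
\|mx-k\|_\infty\leq1.
\end{equation}
Write $x=(x',x'')$ with $x',x''\in[0,1]^2$, and accordingly
$\Gamma_\nu=\Gamma'\times\{v_0,\dots,v_{N-1}\}$. Both factors have at most
$(m+1)^2$ elements. By Lemma \ref{le4} a), for each $u\in\Gamma'$ there is
$a_u\in[0,1]$ with $|\tau^{bi}(a_u)-y_{(u,v_i)}|\leq2^{-b}$ for all $i$. With
$\Delta(x',u)=\sigma(\|mx'-u\|_\infty-1)$ define
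\begin{equation}\label{lookup}
a(x)=\max_{u\in\Gamma'}\sigma\big(a_u-\Delta(x',u)\big),\qquad
\Lambda(x)=\max_{0\leq i<N}\sigma\big(\tau^{bi}(a(x))-\Delta(x'',v_i)\big).
\end{equation}
Both functions take values in $[0,1]$. Suppose that $k=(u,v_i)$ and
$\|mx-k\|_\infty\leq1$. Then $\Delta(x',u)=0$. Every other $\bar u\in\Gamma'$
has $\|\bar u-u\|_\infty\geq3$ and hence $\Delta(x',\bar u)\geq1$. Thus
$a(x)=a_u$. In the same way $\Lambda(x)=\tau^{bi}(a_u)$, which proves
(\ref{table}).

A program evaluates the two maxima term by term. It keeps the running maximum
and, for the second one, the current iterate, to which it applies $\tau$ another
$b$ times after each term. This takes $O(m^2b)$ assignments, with coefficients
of size at most $m$ and an absolute constant number of variables.

In the \emph{second step of the proof} we approximate $g$ by a polynomial in
functions of this kind. Expand the Taylor polynomial of $g$ of degree $q$ at
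$k/m$ in monomials. Its coefficients are bounded by a constant $H>0$ which does
not depend on $k\in\Gamma$ or $m$, so it can be written as
\[
P_k(x)=\sum_{\|\bj\|_1\leq q}H\,(2y_{k,\bj}-1)\,x^\bj\qquad
\text{with }y_{k,\bj}\in[0,1].
\]
Let $\Lambda_{\nu,\bj}$ be the function (\ref{lookup}) for the numbers
$(y_{k,\bj})_{k\in\Gamma_\nu}$, and put
\[
Q_\nu(x)=\sum_{\|\bj\|_1\leq q}H\,(2\Lambda_{\nu,\bj}(x)-1)\,x^\bj.
\]
If $k\in\Gamma_\nu$ and $\|mx-k\|_\infty\leq1$, then (\ref{table}) and Taylor's
theorem give
\begin{equation}\label{local}
|Q_\nu(x)-g(x)|\leq|Q_\nu(x)-P_k(x)|+|P_k(x)-g(x)|=O(m^{-p}).
\end{equation}
The hat functions $\chi_k(x)=\prod_{i=1}^4\sigma(1-|mx_i-k_i|)$, $k\in\Gamma$,
sum to one on $[0,1]^4$, and $\chi_k(x)=0$ unless $\|mx-k\|_\infty\leq1$. So by
(\ref{local}) the function
\[
\tilde g=\sum_\nu Q_\nu\sum_{k\in\Gamma_\nu}\chi_k
\]
is uniformly within $O(m^{-p})$ of $g$. The inner sum factorizes:
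\[
\sum_{k\in\Gamma_\nu}\chi_k(x)=\prod_{i=1}^4\psi_{\nu_i}(x_i),\qquad
\psi_c(z)=\sum_{0\leq j\leq m,\ j\equiv c\ (\mathrm{mod}\ 3)}
\sigma(1-|mz-j|)\in[0,1],
\]
and $\psi_c$ takes $O(m)$ assignments. Therefore $\tilde g(x)$ is a linear
combination, with coefficients $2H$ and $-H$, of $2\cdot3^4\binom{q+4}4$
products. Each product has at most $q+5$ factors of the form $x_i$,
$\psi_c(x_i)$ or $\Lambda_{\nu,\bj}(x)$, and all factors lie in $[0,1]$.

In the \emph{third step of the proof} we carry out the multiplications. In the
identity
\[
yz=2\Big(\frac{y+z}2\Big)^2-\frac{y^2}2-\frac{z^2}2
\]
replace the squares by the function of Lemma \ref{le4} b), and clip the result
to $[0,1]$. This multiplies two numbers of $[0,1]$ with error at most $4^{-b}$,
using $O(b)$ assignments and an absolute constant number of variables. Doing so
repeatedly, we obtain each of the above products with error at most
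$(q+4)4^{-b}$. Let $\bar g$ be the resulting linear combination, clipped to
$[0,1]$. Then $|\bar g-g|=O(m^{-p})$. The number of subprograms used depends
only on $p$, so the whole program has the stated size.\eop

\begin{lemma}\label{le6}
For large $n$ there is $\theta^*$ with $\|\theta^*\|_\infty\leq n$ and
\[
R(T_{\beta_n}f_{\theta^*})-R^*=O\big((\log n)^2\cdot n^{-\gamma}\big).
\]
\end{lemma}

\head{Proof.}
In the \emph{first step of the proof} we approximate $\eta$. Apply Lemma
\ref{le5} to each $g_{k,s}$ with $m=\lfloor n^{1/(2p+4)}/\log n\rfloor$. For
large $n$ the programs have at most $L_n$ assignments and coefficients of size
at most $n$. Define $\bar\eta_{k,s,u}$ and $\bar\eta$ like $\eta_{k,s,u}$ and
$\eta$, with $\bar g_{k,s}$ in place of $g_{k,s}$. All values lie in $[0,1]$,
and $g_{k,s}$ is Lipschitz on $[0,1]^4$ because $p\geq1$. Hence the largest
error at level $k$ is at most $O(m^{-p})$ plus a constant times the largest
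error at level $k-1$. Taking the maximum over $u$ does not increase the error.
So, for some constant $c_7>0$,
\begin{equation}\label{sup}
\sup_{x\in\X}|\bar\eta(x)-\eta(x)|=O\big((\log n)^p\,n^{-p/(2p+4)}\big)
\leq\varepsilon_n:=c_7(\log n)^2n^{-\gamma}.
\end{equation}
The last inequality is clear for $p\leq2$, and for $p>2$ it follows from
$p/(2p+4)>\gamma$.

In the \emph{second step of the proof} we choose the convolutional weights so
that, after block $k$, the numbers $\bar\eta_{k,s,u}(x)$ $(s=1,\dots,4^{l-k})$
stand in fixed channels at every position $u\in D_k$. Let
$c_4\geq2r\cdot4^{l-1}$, and reserve $2r$ channels for each $s$. The four
arguments in (\ref{model}) are pixels if $k=1$, and are supplied by block $k-1$
otherwise. They are nonnegative and sit at the offsets $2^{k-1}e_i$, which lie
in the window of size $2^k$. The first layer of block $k$ copies them into the
input variables of the program for $\bar g_{k,s}$ and sets everything else to
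zero. The remaining layers of the block, at least $L_n$ in number, use only the
offset $(0,0)$. They run the programs side by side and then copy the results.
The pooling (\ref{pool}) ranges exactly over $D_l$, so a coordinate vector
$\omega_{out}$ gives $z=\bar\eta(x)$.

In the \emph{third step of the proof} we choose the network (\ref{shallow}). Put
$J=\lfloor1/\varepsilon_n\rfloor$, so that $3\leq J\leq\min\{L_n^{(2)},n^{1/4}\}$
for large $n$. Let $\ell$ be the piecewise linear interpolant of
$\Psi^{-1}(z)=\log(z/(1-z))$ at the knots $1/J,\dots,(J-1)/J$, continued by
constants on both sides. Its slopes lie in $[0,2J]$, so
\[
\ell(z)=\ell(0)+\sum_{i=1}^{J-1}a_i\,\sigma(z-i/J)\qquad
\text{with }|a_i|\leq2J.
\]
Moreover $|\ell|\leq\log J\leq\beta_n$. We have thus found $\theta^*$ with
$\|\theta^*\|_\infty\leq n$ and $T_{\beta_n}f_{\theta^*}=\ell\circ\bar\eta$.

The function $\Psi\circ\ell$ is nondecreasing, fixes the knots and takes values
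in $[1/J,1-1/J]$. Hence it moves no point of $[0,1]$ by more than $1/J$. By
(\ref{sup}), $\xi=\Psi(\ell(\bar\eta(X)))$ satisfies $|\xi-\eta(X)|\leq2/J$, and
$\xi(1-\xi)\geq1/(2J)$. Lemma \ref{le2} a) gives
$R(\ell\circ\bar\eta)-R^*\leq8/J=O(\varepsilon_n)$.\eop

\subsubsection{Generalization error}

\begin{lemma}\label{le7}
We have $\Rad_n=O\big((\log n)^{3/2}\cdot n^{-\gamma}\big)$.
\end{lemma}

\head{Proof.}
Fix $x_1,\dots,x_n\in\X$, put $V=W_n+1$, and let $\Sigma\subseteq\{-1,1\}^n$ be
the set of all vectors $(\sign(f_\theta(x_i)-s))_{i=1,\dots,n}$ with
$(\theta,s)\in\R^V$. Since
$T_\beta z=\frac12\int_{-\beta}^\beta\sign(z-s)\,ds$,
\begin{equation}\label{massart}
\EXP\sup_{\theta\in\R^{W_n}}\frac1n\sum_{i=1}^n\epsilon_i\,T_{\beta_n}f_\theta(x_i)
\leq\beta_n\,\EXP\max_{\zeta\in\Sigma}\frac1n\sum_{i=1}^n\epsilon_i\zeta_i
\leq\beta_n\sqrt{\frac{2\log|\Sigma|}n}.
\end{equation}
The last step is the maximal inequality, which is valid for every nonempty
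subset of $\{-1,1\}^n$ (Lemma 5.2 in Massart (2000)). The supremum on the left
is nonnegative, as $\theta=0$ shows. So it suffices to bound $|\Sigma|$.

For $Q\geq V$ polynomials of degree at most $S$ on $\R^V$, the vector of their
signs takes at most $2(2eQS/V)^V$ values (Warren (1968); in this form Theorem
8.3 in Anthony and Bartlett (1999)). For each stage of the network, and for all
inputs $x_1,\dots,x_n$, record the signs of the following quantities: the
arguments of $\sigma$; in the pooling stage, all differences of two arguments of
the maximum; in the last stage, $f_\theta(x_i)-s$. These are at most
$Q=n(d_1d_2)^2V$ signs per stage.

Consider all $(\theta,s)$ with given records for the stages before stage $r$.
On this set every earlier $\sigma$ and maximum selects a fixed branch. So the
quantities of stage $r$ coincide there with fixed polynomials in $(\theta,s)$ of
degree at most $r\leq S_n$, and the record of stage $r$ takes at most
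$(2eQS_n)^V$ values. Multiplying over the stages and using (\ref{size}), we get
\[
\log|\Sigma|\leq S_nV\log(2eQS_n)=O(n^{1-2\gamma}\log n).
\]
Insert this into (\ref{massart}).\eop

\subsubsection{Proof of Theorem \ref{th2}}

Let $n$ be large. We apply Theorem \ref{th1} with $C_n=e^n$ (Lemma \ref{le3})
and
\[
\Theta^*=\left\{\theta:\ \|\theta-\theta^*\|_\infty\leq e^{-n}/n\right\}
\subseteq\Theta^0,
\]
where $\theta^*$ comes from Lemma \ref{le6}. For $\theta\in\Theta^*$ we have
$R(T_{\beta_n}f_\theta)\leq R(T_{\beta_n}f_{\theta^*})+1/n$ by (\ref{lip}). The
variable $Z_n$ is binomial, and by (\ref{size}) its mean satisfies
\[
\EXP Z_n=K_n\left(\frac{e^{-n}}{nB_n}\right)^{W_n}\geq K_ne^{-3nW_n}
\geq e^{n^{3/2}}\geq\frac2{\alpha_n}.
\]
Chebyshev's inequality gives $\PROB\{Z_n<1/\alpha_n\}\leq4/\EXP Z_n\leq1/n$.
Furthermore $C_n\sqrt{\alpha_n}=1/n$, $\alpha_n\leq1/n$ and $nK_n/t_n=1/n$.
With Lemmas \ref{le6} and \ref{le7}, Theorem \ref{th1} now yields
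\begin{equation}\label{final}
\EXP R(f_n)-R^*=O\big((\log n)^2\cdot n^{-\gamma}\big).
\end{equation}
Part a) follows from (\ref{final}), Lemma \ref{le2} b) applied conditionally on
$f_n$, and Jensen's inequality.

Under (\ref{margin}) we have $\min\{\eta(X),1-\eta(X)\}\leq n^{-1/4}$ outside an
event of probability at most $n^{-1/4}$. For $n\geq16$ this implies
\[
R^*=\EXP\Ent(\eta(X))\leq\Ent(n^{-1/4})+n^{-1/4}\log2=O(n^{-1/4}\log n).
\]
By Lemma \ref{le2} c), (\ref{final}) and $\gamma\leq1/4$,
\[
\PROB\{Y\neq\hat C_n(X)\}\leq\frac{\EXP R(f_n)}{\log2}
=O\big((\log n)^2\cdot n^{-\gamma}\big),
\]
which proves b).\eop

\begin{thebibliography}{99}

\bibitem{AB99} Anthony, M., and Bartlett, P. L. (1999).
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press.

\bibitem{BMM98} Bartlett, P. L., Maiorov, V., and Meir, R. (1998).
Almost linear VC-dimension bounds for piecewise polynomial networks.
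\emph{Neural Computation} \textbf{10}, pp.~2159--2173.

\bibitem{BS22} Bos, T., and Schmidt-Hieber, J. (2022).
Convergence rates of deep ReLU networks for multiclass classification.
\emph{Electronic Journal of Statistics} \textbf{16}, pp.~2724--2773.

\bibitem{B19} Bou\'e, L. (2019).
Real numbers, data science and chaos: How to fit any dataset with a single
parameter. arXiv:1904.12320.

\bibitem{KK23} Kohler, M., and Krzy\.zak, A. (2023).
On the rate of convergence of an over-parametrized Transformer classifier
learned by gradient descent. arXiv:2312.17007.

\bibitem{KKS24} Kohler, M., Krzy\.zak, A., and S\"anger, A. (2024).
Learning of deep convolutional network image classifiers via stochastic gradient
descent and over-parametrization. arXiv:2404.07128, version dated
December 12, 2024.

\bibitem{KKW22} Kohler, M., Krzy\.zak, A., and Walter, B. (2022).
On the rate of convergence of image classifiers based on convolutional neural
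networks. \emph{Annals of the Institute of Statistical Mathematics}
\textbf{74}, pp.~1085--1108.

\bibitem{KL21} Kohler, M., and Langer, S. (2021).
On the rate of convergence of fully connected deep neural network regression
estimates. \emph{Annals of Statistics} \textbf{49}, pp.~2231--2249.

\bibitem{KL25} Kohler, M., and Langer, S. (2025).
Statistical theory for image classification using deep convolutional neural
networks with cross-entropy loss under the hierarchical max-pooling model.
\emph{Journal of Statistical Planning and Inference} \textbf{234};
arXiv:2011.13602.

\bibitem{KS26} Kohler, M., and S\"anger, A. (2026).
Learning of deep convolutional neural network image classifiers in an image
deformation model. Preprint, Technische Universit\"at Darmstadt.

\bibitem{Lu21} Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021).
Deep network approximation for smooth functions.
\emph{SIAM Journal on Mathematical Analysis} \textbf{53}, pp.~5465--5506.

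\bibitem{M00} Massart, P. (2000).
Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse} \textbf{9},
pp.~245--303.

\bibitem{N26} Nagler, T. (2026).
Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693.

\bibitem{NB01} Nedi\'c, A., and Bertsekas, D. P. (2001).
Incremental subgradient methods for nondifferentiable optimization.
\emph{SIAM Journal on Optimization} \textbf{12}, pp.~109--138.

\bibitem{P18} Piantadosi, S. T. (2018).
One parameter is always enough. \emph{AIP Advances} \textbf{8}, 095118.

\bibitem{SB14} Shalev-Shwartz, S., and Ben-David, S. (2014).
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press.

\bibitem{W68} Warren, H. E. (1968).
Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society} \textbf{133},
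pp.~167--178.

\bibitem{Y17} Yarotsky, D. (2017).
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} \textbf{94}, pp.~103--114.

\bibitem{Y18} Yarotsky, D. (2018).
Optimal approximation of continuous functions by very deep ReLU networks.
\emph{Proceedings of the 31st Conference on Learning Theory}, pp.~639--649.

\bibitem{YZ20} Yarotsky, D., and Zhevnerchuk, A. (2020).
The phase diagram of approximation rates for deep neural networks.
\emph{Advances in Neural Information Processing Systems} \textbf{33}.

\bibitem{Z04} Zhang, T. (2004).
Statistical behavior and consistency of classification methods based on convex
risk minimization. \emph{Annals of Statistics} \textbf{32}, pp.~56--85.

\bibitem{Z03} Zinkevich, M. (2003).
Online convex programming and generalized infinitesimal gradient ascent.
\emph{Proceedings of the 20th International Conference on Machine Learning},
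pp.~928--936.

\end{thebibliography}

\end{document}
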